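\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\key}{\mathrm{key}}

\begin{document}
\title{Tight Bounds on Price-Based Learning in Energy Communities with a Peak Charge and Individual Demand Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast an energy community can learn its efficient allocation from posted prices. As in the model of Wei and Anastasopoulos, utilities are private, strictly concave and additive over $T$ time slots, and the community pays a charge on its peak load. We take the case where the only constraints are individual demand limits. In each round a planner posts prices and the users truthfully report their demands. The goal is a welfare loss of at most $\varepsilon$ times the range of the peak bill.

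The mechanism of Wei and Anastasopoulos quotes only \emph{radial} peak prices, which split the unit peak price among the slots. For fixed $\varepsilon\le1/4$, we prove that the optimal number of rounds with such prices is $(1+o(1))\ln T/\ln\ln T$. If the surcharges quoted to a user may add up to $C\ge1$ times the unit peak price, then for $\varepsilon\le1/100$ the optimal number is $\Theta\big(\ln T/\ln(C\ln T)+\ln\ln T+\ln(1/\varepsilon)\big)$. At fixed accuracy, radial prices are therefore exponentially slower than unrestricted ones. The lower bounds allow randomization and personalized prices. The matching algorithms are deterministic, quote the same prices to all users, and need no bound on curvature.
\end{abstract}

\section{Introduction}

Prices are the standard tool for coordinating users who share a resource but keep their preferences private. A coordinator posts prices, the users answer with demands, and the prices are revised. Each revision requires an exchange with all users, so the number of rounds is a basic measure of the cost of the process.

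Wei and Anastasopoulos~\cite{WA} consider an energy community that pays for energy in each of $T$ time slots, and pays a further $p_0$ per unit of peak load. They design mechanisms whose Nash equilibria (NE) give the efficient allocation. The peak charge enters their taxes through \emph{radial pricing}: the peak prices announced by the users are rescaled into a split of $p_0$ among the slots. Their learning algorithm, a projected gradient descent (PGD), also keeps the peak prices on this simplex. They give a convergence theorem for strongly concave utilities, but no bound on the number of rounds.

In this paper we determine how far the number of rounds can be reduced when the peak charge is the only coupling between users. Equilibrium peak prices always split $p_0$, so it may seem harmless to search only among splits. We show that this restriction has an exponential cost, and we find how the cost falls as the restriction is relaxed.

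\subsection{Contributions}

Throughout, utilities are additive over time, constraints are individual limits, and users answer prices with their true demands. Accuracy $\varepsilon$ means a welfare loss of at most $\varepsilon p_0W$, where $W$ is the range of the community's load.

\begin{itemize}
\item For fixed $\varepsilon\le1/4$, the optimal number of rounds with radial prices is $(1+o(1))\ln T/\ln\ln T$. The lower bound uses one active user with strongly concave utilities.

\item Suppose the surcharges quoted to each user may add up to $Cp_0$. For all $T\ge3$, $\varepsilon\le1/100$ and $C\ge1$, the optimal number of rounds is within absolute constant factors of
\begin{equation}\label{eq:rate}
\Phi(T,\varepsilon,C)=\frac{\ln T}{\ln(C\ln T)}+\ln\ln T+\ln\frac1\varepsilon .
\end{equation}
At fixed accuracy, polylogarithmic $C$ saves only a constant factor, and $O(\ln\ln T)$ rounds require $C\ge T^{\Omega(1/\ln\ln T)}$.

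\item Suppose there are $N$ users with $\delta$-strongly concave utilities, and a bound $\kappa\ge Np_0/(\delta W)$ is known. Then the radial result holds with $\min\{T,\kappa\}$ in place of $T$. The PGD algorithm of~\cite{WA} can need $\Omega(\kappa)$ rounds even for $T=2$.
\end{itemize}

Our algorithms also yield an approximate NE of the centralized mechanism of~\cite{WA}, with each user enforcing her own limits. The model of~\cite{WA} allows general linear constraints. Our lower bounds apply to that larger class of problems, but our upper bounds do not cover it.

\subsection{Related Literature}

Work on peak charges has studied the equilibria of given tariffs~\cite{SM} and scheduling with known utilities~\cite{DER}. Learning guarantees have been obtained for particular mechanisms~\cite{SA,WA}, and online learning has been used to set prices in energy communities~\cite{CKMA}. We know of no earlier bounds on the optimal number of price rounds for the problem considered here.

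A second direction treats price adjustment as black-box convex optimization. Cutting-plane methods use a number of queries polynomial in the number of goods~\cite{PW}. Multiplicative weights~\cite{AHK} uses radial prices, and its standard analysis gives $O(\varepsilon^{-2}\ln T)$ rounds for our problem. Klein and Young~\cite{KY} prove lower bounds of this form for general packing problems; see~\cite{DG} for parallel convex optimization. Their hard instances are not separable, and our upper bound shows that additivity over time improves the dependence on both $T$ and $\varepsilon$. Dong et al.~\cite{Dong} exploit separable structure, but count individual oracle calls rather than rounds.

The closest algorithmic work concerns separable optimization over a simplex, which is the form of our dual problem. Frederickson and Johnson~\cite{FJ} and Hochbaum~\cite{Ho} determine its sequential complexity. They do not restrict which evaluations can be made together. Our pruning step (Lemma~\ref{lem:prune}) adapts the discarding idea of~\cite{FJ}. The analysis of our first stage (Lemma~\ref{lem:ladder}) uses the work--depth argument of Brent~\cite{Br}, in the form known for parallel best-first search~\cite{KZ}.

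Finally, the need for interaction has been studied for combinatorial auctions~\cite{DNO,As}, where the difficulty comes from valuations over bundles. Our hard instances are additive. They use equal-revenue distributions, a standard device in auction theory.

\section{Model and Preliminaries}

\subsection{Demand Management with a Peak Charge}

There are $N$ users and $T\ge2$ slots. User $i$ consumes $x^i_t$ in slot $t$, and the load is $Y_t=\sum_ix^i_t$. Given unit prices $p_t$ and a peak price $p_0>0$, the welfare is
\[
F(\ve x)=\sum_{i,t}v^i_t(x^i_t)-\sum_tp_tY_t-p_0\max_tY_t .
\]

\begin{assumption}\label{as:util}
Each $v^i_t$ is twice differentiable and strictly concave.
\end{assumption}

\begin{assumption}\label{as:box}
The feasible set is a box $\cX=\prod_{i,t}[\underline x^i_t,\bar x^i_t]$. Its intervals may be single points.
\end{assumption}

Both assumptions hold throughout. Let $\ve x^*$ be the maximizer of $F$ on $\cX$, with loads $Y^*_t$ and peak $w^*$. The \emph{loss} of $\ve x$ is $F(\ve x^*)-F(\ve x)$. Put
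\[
\underline w=\min_t\sum_i\underline x^i_t,\qquad W=\max_t\sum_i\bar x^i_t-\underline w .
\]
Replacing $v^i_t(x)$ by $(v^i_t(x)-p_tx)/p_0$, we assume from now on that $p_t=0$ and $p_0=1$. A price is then a surcharge, measured in units of the peak price.

The demand $d^i_t(z)$ at price $z$ is the maximizer of $v^i_t(x)-zx$ on $[\underline x^i_t,\bar x^i_t]$. It is continuous and nonincreasing in $z$, and so is $D_t=\sum_id^i_t$. Let $\Delta=\{\ve\mu\in\Real^T_+:\sum_t\mu_t=1\}$. By the KKT conditions, some $\ve\mu\in\Delta$ satisfies
\begin{equation}\label{eq:kkt}
D_t(\mu_t)\le w^*\quad\text{and}\quad\mu_t\big(w^*-D_t(\mu_t)\big)=0\qquad\forall t.
\end{equation}
These vectors form a compact set. We let $\ve\mu^*$ be one of least Euclidean norm.

\subsection{Radial Pricing and Learning Algorithms}

In the centralized mechanism of~\cite{WA}, each of $N\ge2$ users announces a demand $\ve y^i$, peak prices $\ve s^i\ge\ve0$, and a proxy $\ve\beta^i$ for the demand of user $i+1$ (modulo $N$). She receives $\ve y^i$. We restrict $\ve y^i$ to her own limits, so the constraint prices of~\cite{WA} drop out. Her tax is then
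\begin{equation}\label{eq:tax}
\sum_t\Big[\mathcal{RP}^i_t\,y^i_t+(\beta^i_t-y^{i+1}_t)^2+(s^i_t-s^{-i}_t)^2+s^i_t\big(\max_{t'}\zeta^{-i}_{t'}-\zeta^{-i}_t\big)\Big].
\end{equation}
Here $\ve s^{-i}$ is the average of the other users' prices, and $\zeta^{-i}_t=\beta^{i-1}_t+\sum_{j\ne i}y^j_t$. The radial price is $\mathcal{RP}^i_t=s^{-i}_t/\sum_{t'}s^{-i}_{t'}$. If $\ve s^{-i}=\ve0$, it is uniform on the maximizers of $\zeta^{-i}_t$. At every message profile, each user thus faces a price vector in $\Delta$.

A \emph{learning algorithm} knows $N$, $T$, $\cX$ and $\varepsilon$, but not the utilities. In each round it posts prices $z^i_t\in\Real$ and observes all demands $d^i_t(z^i_t)$. It may be adaptive and randomized, and its computation is unrestricted. After $r$ rounds it outputs some $\ve x\in\cX$. We call the algorithm
\begin{itemize}
\item \emph{$\varepsilon$-accurate} if, for every utility profile, the loss is at most $\varepsilon W$ with probability at least $2/3$;
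\item \emph{$C$-bounded} if $\sum_t\max\{z^i_t,0\}\le C$ for every user in every round;
\item \emph{radial} if in every round it posts one vector of $\Delta$ to all users.
\end{itemize}
Radial algorithms are $1$-bounded. So is any process that plays the game \eqref{eq:tax} repeatedly and accesses utilities only through best-response demands.

Let $R(T,\varepsilon,C)$ be the least $r$ such that, for every $N$ and $\cX$, some $C$-bounded algorithm with $r$ rounds is $\varepsilon$-accurate. Define $R_{\rm rad}(T,\varepsilon)$ likewise for radial algorithms. We allow $C=\infty$, in which case the first term of \eqref{eq:rate} is zero.

\section{Lower Bounds}\label{sec:lower}

Our hard instances use utilities that are almost linear, so that a demand reveals little more than whether the price exceeds a hidden slope. We first check that this is compatible with strong concavity.

Fix a nonincreasing $C^1$ function $\psi$ with $\psi=1$ on $(-\infty,0]$, $\psi=0$ on $[1,\infty)$, and $|\psi'|\le2$. Given a \emph{slope} $\theta\in[0,2]$, a \emph{width} $\eta\in(0,1/2]$ and a \emph{cap} $\bar x>0$, put
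\[
g(z)=\bar x\Big[(1-\eta)\,\psi\Big(\frac{z-\theta}{\eta}\Big)+\eta\Big(1-\frac z3\Big)\Big],\qquad v(x)=\int_0^xg^{-1}(y)\,dy .
\]
We call $v$ a \emph{near-linear} utility and use it with the limits $[0,\bar x]$.

\begin{lemma}\label{lem:lin}
A near-linear utility is $C^2$ and $\eta/(3\bar x)$-strongly concave on $\Real$, and $|v(x)-\theta x|\le7\eta\bar x$ on $[0,\bar x]$.
\end{lemma}
\begin{IEEEproof}
We have $-3\bar x/\eta\le g'\le-\eta\bar x/3$. So $g$ is a $C^1$ diffeomorphism of $\Real$ and $v''\le-\eta/(3\bar x)$. Since $g(0)=\bar x$ and $g(3)=0$, we have $v'\in[0,3]$ on $[0,\bar x]$. Since $g(\theta)\ge(1-\eta)\bar x$ and $g(\theta+\eta)\le\eta\bar x$, we have $v'\in[\theta,\theta+\eta]$ on $[\eta\bar x,(1-\eta)\bar x]$. Hence $\int_0^{\bar x}|v'-\theta|\le\eta\bar x+6\eta\bar x$.
\end{IEEEproof}

The demand at price $z$ is $g(z)$ clipped to $[0,\bar x]$. It depends on $\theta$ only through the \emph{signal} $\psi((z-\theta)/\eta)$, which is $1$ for $z\le\theta$ and $0$ for $z\ge\theta+\eta$.

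Let $F_{\rm lin}$ be the welfare with each near-linear utility replaced by $\theta x$, and call the corresponding loss the \emph{linear loss}. If these utilities have width $\eta$ and their caps sum to $\Gamma$, Lemma~\ref{lem:lin} gives, for every allocation,
\begin{equation}\label{eq:lin}
|\text{loss}-\text{linear loss}|\le14\eta\Gamma .
\end{equation}

Each term of \eqref{eq:rate} comes from a different task. The first task is to decide whether the community should pay for a peak at all. One slot with a high slope can justify the whole peak charge. We hide such slots among decoys at $m$ price scales, whose slopes together do not justify it. With a bounded price budget, an algorithm can rarely advance a hidden slot by more than one scale in a round.

\begin{lemma}\label{lem:hidden}
Let $T\ge3$, $1\le C<\infty$ and $0<\gamma<1$. For $N=1$ and $\cX=[0,1]^T$, every $C$-bounded, $1/4$-accurate algorithm uses
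\[
r\ge(1-\gamma)\left\lfloor\frac{\ln(T/3)}{\ln(2400\,C\gamma^{-1}\ln T)}\right\rfloor
\]
rounds. This holds even if the utilities are known to be $1/(600T)$-strongly concave.
\end{lemma}
\begin{IEEEproof}
The construction is given in Appendix~\ref{app:hidden}.
\end{IEEEproof}

The second task is to decide who consumes in each slot. This requires a price of the right order of magnitude in many slots, and is hard even without a price budget.

\begin{lemma}\label{lem:ration}
Let $T\ge400$. For $N=2$ and $\cX=[0,1/2]^{2T}$, every $1/100$-accurate algorithm with $r$ rounds satisfies $4^r\ge\lfloor\log_4(T/100)\rfloor/19$.
\end{lemma}
\begin{IEEEproof}
The construction is given in Appendix~\ref{app:ration}.
\end{IEEEproof}

The third task is to locate the optimal peak. Here the usual counting bound for bisection applies.

\begin{lemma}\label{lem:eps}
Let $\varepsilon\le1/100$ and $n=\lfloor1/(5\sqrt\varepsilon)\rfloor$. For $N=1$ and $\cX=[0,1]^2\times\{0\}^{T-2}$, every $\varepsilon$-accurate algorithm with $r$ rounds satisfies $3^r\ge2n/3$. In particular $r\ge1$.
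\end{lemma}
\begin{IEEEproof}
Give slot $2$ a near-linear utility of width $\varepsilon/14$, with slope $\theta$ uniform on $\{1/n,\dots,n/n\}$. Give all other slots the utility $x-x^2/2$. An allocation with peak $w$ has $F_{\rm lin}\le\theta w-w^2/2$, with equality if $x_1=x_2=w$. Its linear loss is therefore at least $(w-\theta)^2/2$. By \eqref{eq:lin}, success requires $|w-\theta|\le2\sqrt\varepsilon$, so an output succeeds for at most one slope.

The intervals $(\theta,\theta+\varepsilon/14)$ are disjoint, so each price has at most three possible signals. With its random seed fixed, the algorithm has at most $3^r$ outputs. Its success probability is thus at most $3^r/n$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that $R(T,\varepsilon,C)\ge c\,\Phi(T,\varepsilon,C)$ for all $T\ge3$, $0<\varepsilon\le1/100$ and $1\le C\le\infty$. Moreover, $R(T,1/4,1)\ge(1-o(1))\ln T/\ln\ln T$ as $T\to\infty$.
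\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:hidden} with $\gamma=1/2$ and Lemmas~\ref{lem:ration} and~\ref{lem:eps}, each term of \eqref{eq:rate} is $O(R+1)$. Also $R\ge1$ by Lemma~\ref{lem:eps}. For the second claim, take $C=1$ and $\gamma=1/\ln\ln T$ in Lemma~\ref{lem:hidden}.
\end{IEEEproof}

All these instances have strongly concave utilities and boxes containing $\ve0$, as~\cite{WA} requires. Further users with zero limits can be added without affecting the bounds.

\section{An Optimal Learning Algorithm}\label{sec:upper}

The algorithm maintains a \emph{bracket}, that is, vectors with $\ve0\le\ve\ell\le\ve\mu^*\le\ve u\le\ve1$. Its \emph{length} is $\Lambda=\sum_t(u_t-\ell_t)$. We first find a bracket of moderate length, then shrink it, and finally turn it into an allocation.

\subsection{Probes and Their Order}

To \emph{probe} $\ve z\in[0,1]^T$ is to learn all demands $d^i_t(z_t)$. The \emph{mass} of the probe is $M=\sum_tz_t$. If $M\le C$, it takes one $C$-bounded round.

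\begin{lemma}\label{lem:probe}
A probe of mass $M$ takes at most $2M+2$ radial rounds.
\end{lemma}
\begin{IEEEproof}
Start with each slot in its own group, and merge two groups whenever their joint mass is at most $1$. At the end any two groups have joint mass above $1$, so there are at most $2M+1$ groups. If there is only one, split it in two. Post the prices of each group in one round, and put the rest of the unit budget on a slot outside the group.
\end{IEEEproof}

The algorithm does not know $w^*$, so it cannot tell whether a single price is too low. It can, however, compare slots. Put $\key_t(z)=(D_t(z),-z)$ and order keys lexicographically.

\begin{lemma}\label{lem:order}
If $0\le z<\mu^*_t$ and $z'>\mu^*_{t'}$, then $\key_t(z)>\key_{t'}(z')$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:kkt}, $D_t(z)\ge D_t(\mu^*_t)=w^*\ge D_{t'}(\mu^*_{t'})\ge D_{t'}(z')$. If the claim fails, all these are equalities and $z\ge z'$. Then $\mu^*_t>\mu^*_{t'}$, with $D_t=w^*$ on $[z,\mu^*_t]$ and $D_{t'}=w^*$ on $[\mu^*_{t'},z']$. Moving a small amount from $\mu^*_t$ to $\mu^*_{t'}$ preserves \eqref{eq:kkt} and lowers the norm, a contradiction.
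\end{IEEEproof}

\subsection{The Price Ladder}

Let $h$ be a positive integer with $B=(T/2)^{1/h}\ge2$. The \emph{rungs} of the ladder are $1/T,B/T,\dots,B^h/T=1/2$. Each slot has a current rung $c_t$, and is \emph{open} if $c_t<1/2$. The first round posts $c_t=1/T$ in every slot. Each later round does the following.
\begin{enumerate}
\item Sort the open slots by decreasing $\key_t(c_t)$, and take the longest prefix $S$ with $\sum_{t\in S}Bc_t\le1$.
\item \emph{Raise} each $t\in S$: replace $c_t$ by $Bc_t$ and post this price.
\item Put the rest of the unit budget on slots outside $S$, and ignore their answers.
\end{enumerate}
A slot outside $S$ exists because $\sum_tBc_t\ge B>1$. So all rounds are radial.

\begin{lemma}\label{lem:ladder}
After $K=1+h+\lceil4B\rceil$ rounds, $\ve\ell=\ve0$ and $\ve u=2\ve c$ form a bracket of length at most $2K$.
\end{lemma}
\begin{IEEEproof}
Call an open slot \emph{lagging} if $c_t<\mu^*_t$. Call a round after the first \emph{congested} if some lagging slot is not raised in it.

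In a congested round, every raised slot $s$ precedes a lagging slot. By Lemma~\ref{lem:order}, $c_s\le\mu^*_s$ before the raise. The first open slot outside $S$ has $Bc_t\le1/2$, so the new prices in $S$ sum to more than $1/2$. On the other hand, slot $s$ leaves each rung at most once, and the rungs not exceeding $\mu^*_s$ sum to at most $2\mu^*_s$. Over all congested rounds, the new prices of raised slots thus sum to at most $2B$. Hence at most $4B$ rounds are congested, and at least $h$ later rounds are not.

A slot that is lagging at the end was lagging throughout. It was then raised at least $h$ times, so it is not open, a contradiction. Thus $c_t\ge\mu^*_t$ or $c_t=1/2$ for each $t$, and $\ve\mu^*\le2\ve c\le\ve1$. Each $c_t$ was posted in some round, so $\sum_tc_t\le K$.
\end{IEEEproof}

\subsection{Pruning and Allocation}

Given a bracket, let $a=1-\sum_t\ell_t$ and $b=\sum_tu_t-1$. Then $a,b\ge0$ and $a+b=\Lambda$. For $\gamma\in(0,1)$ we define two steps.
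\begin{itemize}
\item \emph{Pruning from above.} Probe $\ve z=\ve\ell+\gamma(\ve u-\ve\ell)$. Sort the slots by decreasing $\key_t(z_t)$, and take the longest prefix $S$ with $\gamma\sum_{t\in S}(u_t-\ell_t)\le a$. Set $u_t\leftarrow z_t$ for $t\notin S$.
\item \emph{Pruning from below.} Probe $\ve z=\ve u-\gamma(\ve u-\ve\ell)$. Sort the slots by increasing $\key_t(z_t)$, and take the longest prefix $S$ with $\gamma\sum_{t\in S}(u_t-\ell_t)\le b$. Set $\ell_t\leftarrow z_t$ for $t\notin S$.
\end{itemize}

\begin{lemma}\label{lem:prune}
Pruning from above gives a bracket of length at most $\gamma\Lambda+(1-\gamma)a/\gamma$. The same holds for pruning from below, with $b$ in place of $a$.
\end{lemma}
\begin{IEEEproof}
Consider pruning from above, and suppose $z_t<\mu^*_t$. By Lemma~\ref{lem:order}, every slot $s$ in the prefix ending at $t$ has $z_s\le\mu^*_s$. The sum of $\gamma(u_s-\ell_s)=z_s-\ell_s$ over this prefix is thus at most $\sum_{s=1}^T(\mu^*_s-\ell_s)=a$. So $t\in S$, and the new bounds are valid. The new length is $\gamma\Lambda+(1-\gamma)\sum_{t\in S}(u_t-\ell_t)$, which gives the bound.

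For pruning from below, $z_t>\mu^*_t$ implies $z_s\ge\mu^*_s$ throughout the prefix ending at $t$. Now use $\sum_{s=1}^T(u_s-\mu^*_s)=b$ in the same way.
\end{IEEEproof}

Demands may be very sensitive to prices, so a nearly correct price need not induce a good allocation. We therefore interpolate. Probe $\ve\ell$ and $\ve u$, and put $w=\max_tD_t(u_t)$. In each slot, let $(x^i_t)_i$ be a convex combination of $(d^i_t(\ell_t))_i$ and $(d^i_t(u_t))_i$ with load
\begin{equation}\label{eq:alloc}
Y_t=\min\{w,D_t(\ell_t)\}.
\end{equation}
This is possible because the right side lies in $[D_t(u_t),D_t(\ell_t)]$.

\begin{lemma}\label{lem:alloc}
This allocation $\ve x$ is feasible and has loss at most $\Lambda(w^*-\underline w)\le\Lambda W$. Moreover, let $N\ge2$ and take any $\ve\mu\in\Delta$ with $\ve\ell\le\ve\mu\le\ve u$. At the profile $\ve y^i=\ve x^i$, $\ve s^i=\ve\mu$, $\ve\beta^i=\ve x^{i+1}$ of the game \eqref{eq:tax}, no user can gain more than $2\Lambda W$ by deviating.
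\end{lemma}
\begin{IEEEproof}
Both estimates are proved in Appendix~\ref{app:alloc}.
\end{IEEEproof}

\subsection{Properties}

Algorithm~\ref{alg} combines these steps.

\begin{algorithm}[H]
\caption{Learning the split of the peak price}\label{alg}
\LinesNumbered
\KwData{Accuracy $\varepsilon$, a mass bound $G\in[4,\infty]$, and optionally a ladder height $h$.}
\KwResult{An allocation $\ve x$ and a bracket of length at most $\varepsilon$.}
If $h$ is given, take the bracket of Lemma~\ref{lem:ladder}; otherwise set $\ve\ell=\ve0$, $\ve u=\ve1$\;
\While{$\Lambda>16$}{prune from above with $\gamma=\min\{G,\sqrt\Lambda\}/\Lambda$\;}
\While{$\Lambda>\varepsilon$}{prune with $\gamma=3/4$, from above if $a\le b$ and from below otherwise\;}
Probe $\ve\ell$ and $\ve u$, and output the allocation \eqref{eq:alloc}\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $T\ge3$ and $0<\varepsilon\le1/4$. Under Assumptions~\ref{as:util} and~\ref{as:box}, Algorithm~\ref{alg} has loss at most $\varepsilon(w^*-\underline w)$. With suitable parameters it runs
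\begin{enumerate}
\item in $(1+o(1))\ln T/\ln\ln T+O(\ln(1/\varepsilon))$ radial rounds, where the $o(1)$ term depends only on $T$;
\item in $O(\Phi(T,\varepsilon,C))$ rounds that are $C$-bounded, for any given $C\in[1,\infty]$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The loss bound follows from Lemma~\ref{lem:alloc}. Let $\Lambda_0$ be the initial length.

In the first loop $\ve\ell=\ve0$ and $a=1$. A step has mass $M=\min\{G,\sqrt\Lambda\}$, and by Lemma~\ref{lem:prune} the new length is at most $M+\Lambda/M\le2\Lambda/M$. While $\Lambda\ge G^2$, the length falls by a factor of at least $G/2\ge\sqrt G$. After that, each step at least halves $\ln(\Lambda/4)$. The loop thus has $O(1+\ln\Lambda_0/\ln G+\ln\ln\Lambda_0)$ steps.

From then on $\sum_tu_t\le16$, so each probe takes at most $34$ radial rounds by Lemma~\ref{lem:probe}. Since $\min\{a,b\}\le\Lambda/2$, a step of the second loop multiplies the length by at most $3/4+1/6=11/12$. The second loop and the final probes take $O(\ln(1/\varepsilon))$ radial rounds.

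For the first claim take $G=4$, so each step of the first loop takes at most $10$ radial rounds. For $T$ below an absolute constant, omit the ladder. Otherwise put $B_0=\ln T/(\ln\ln T)^2$ and $h=\lceil\ln T/\ln B_0\rceil$. Then $2\le B\le B_0$, and the ladder takes $K=(1+o(1))\ln T/\ln\ln T$ rounds. Since $\Lambda_0\le2K$, the first loop takes $O(\ln\ln T)$ rounds.

For the second claim, if $C\le\ln T$ then $\ln(C\ln T)\le2\ln\ln T$, and the radial algorithm suffices. If $C>\ln T$, omit the ladder and take $G=\max\{C,4\}$. Then $\Lambda_0=T$ and $\ln(C\ln T)\le2\ln G$. A step of the first loop takes one $C$-bounded round if $C\ge4$, and at most $10$ radial rounds otherwise.
\end{IEEEproof}

When all lower limits are zero, the loss is at most $\varepsilon$ times the \emph{optimal} peak bill, which is stronger than $\varepsilon$-accuracy. The planner also needs only the totals $D_t$, since each user can compute her allocation from the interpolation weights. Each round can therefore be run on a message exchange tree, with $T$ numbers sent in each direction on each link.

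\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:util} and~\ref{as:box}, $R(T,\varepsilon,C)=\Theta(\Phi(T,\varepsilon,C))$ uniformly over $T\ge3$, $0<\varepsilon\le1/100$ and $1\le C\le\infty$. For fixed $\varepsilon\in(0,1/4]$ and $T\to\infty$,
\[
R_{\rm rad}(T,\varepsilon)=(1+o(1))\frac{\ln T}{\ln\ln T}.
\]
\end{theorem}
\begin{IEEEproof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}, using $R_{\rm rad}(T,\varepsilon)\ge R(T,1/4,1)$.
\end{IEEEproof}

The learning algorithm of~\cite{WA} uses a known strong concavity parameter. The next result shows how much this knowledge can help.

\begin{corollary}\label{cor:curv}
Fix $\varepsilon\in(0,1/4]$. Restrict to communities with $\delta$-strongly concave utilities and $Np_0/(\delta W)\le\kappa$, where $\kappa$ is known. As $n=\min\{T,\kappa\}\to\infty$, the optimal number of radial rounds is $(1+o(1))\ln n/\ln\ln n$.
\end{corollary}
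\begin{IEEEproof}
The idea is that only about $\kappa/\varepsilon$ slots need a peak price. Appendix~\ref{app:curv} gives the argument.
\end{IEEEproof}

\section{A Concrete Example}

We compare PGD with bracketing for one user and two slots. Both utilities are near-linear with cap $1$ and width $\eta\le10^{-3}$, and the slopes are $\theta_1=2$ and $\theta_2=1/4$. The maximum of $F_{\rm lin}$ is $5/4$, attained at $(1,1)$, and we may take $\kappa=3/\eta$.

\subsection{Projected Gradient Descent}

Run the algorithm of~\cite{WA} from $\ve s=(1/2,1/2)$, with zero prices on the four box constraints and marginal utility bounds $[0,3]$. At prices in $[0,1]$ the unconstrained demands lie in the box, so the gradient step makes no constraint price positive. Projection onto $\Real^4_+\times\Delta$ returns these prices to zero. The resulting point lies in the smaller price set used in~\cite{WA}, so it is also the projection onto that set. Thus the algorithm is radial here. The same reasoning applies to the instances of Lemma~\ref{lem:hidden}.

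The step size in~\cite[Thm.~6]{WA} satisfies $\alpha\le\delta/\|A\|$, and the constraint matrix has $\|A\|=\sqrt2$. Demand falls by at least $1-\eta$ over a price interval of length $\eta$. So any valid $\delta$ is at most $\eta/(1-\eta)$, and $\alpha\le\eta$. An iteration moves $s_2$ by at most $\alpha|y_1-y_2|/2\le\eta/2$.

For the first $\lfloor1/(2\eta)\rfloor-2$ iterations we therefore have $s_2\ge1/4+\eta$, so $y_2\le\eta$ and $F_{\rm lin}\le1+\eta/4$. By \eqref{eq:lin}, the loss is at least $1/4-\eta/4-28\eta>0.22$. PGD thus needs $\Omega(\kappa)$ rounds, and more than $498$ when $\eta=10^{-3}$.

\subsection{Bracketing}

With two slots, a bracket can be shrunk by plain bisection. Post $(z,1-z)$. By Lemma~\ref{lem:order}, $\mu^*_1\ge z$ if $\key_1(z)\ge\key_2(1-z)$, and $\mu^*_1\le z$ otherwise. Eight rounds give $\Lambda=2^{-7}$. Two more rounds, at $(\ell_1,u_2)$ and $(u_1,\ell_2)$, supply the demands for \eqref{eq:alloc}. By Lemma~\ref{lem:alloc}, ten radial rounds give a loss below $0.01$ for every $\eta$.

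\section{Conclusions}

For communities with a peak charge and individual limits, we determined the optimal number of price rounds up to constant factors. For radial prices at fixed accuracy we also found the leading constant. Requiring every posted vector to split the peak price raises the number of rounds from order $\ln\ln T$ to $\ln T/\ln\ln T$. This separation is asymptotic, and the other constants were not optimized for billing periods of practical length.

Two questions remain open here. One is the corresponding trade-off when further constraints couple the users. The other is whether these round counts can be kept when users answer strategically during learning, which neither this paper nor~\cite{WA} allows.

\appendices

\section{Proof of Lemma~\ref{lem:hidden}}\label{app:hidden}

Let $m$ be the integer part in the statement. There is nothing to prove if $m=0$. Suppose $m\ge1$, and suppose that a $C$-bounded, $1/4$-accurate algorithm uses $r\le(1-\gamma)m$ rounds. Put
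\[
B=(T/3)^{1/m},\qquad\tau_k=\frac{B^k}{20(m+1)T}\quad(k=0,\dots,m).
\]
Then $B\ge2400\,C\gamma^{-1}\ln T\ge2$, $m+1\le2\ln T$, and $\tau_m=1/(60(m+1))$.

\emph{Two coupled instances.} Draw independent levels $H_t\in\{0,\dots,m\}$ with $\Prob(H_t\ge k)=B^{-k}$. Call $t$ a \emph{top} slot if $H_t=m$. All utilities are near-linear with cap $1$ and width $\eta=1/(200T)$, so they are $1/(600T)$-strongly concave. In the \emph{low} instance slot $t$ has slope $\tau_{H_t}$. The \emph{high} instance is the same, except that top slots have slope $2$. We run the algorithm on both with the same random seed, and bound the probabilities of three bad events.

\emph{Event 1: the low slopes sum to more than $1/2$.} Their expected sum is at most $T\sum_kB^{-k}\tau_k=1/20$. By Markov's inequality, the event has probability at most $1/10$.

\emph{Event 2: there is no top slot.} This has probability $(1-3/T)^T\le e^{-3}<1/20$.

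\emph{Event 3: the low run prices some top slot above $\tau_m$.} Let $z_t(n)$ be the price of slot $t$ in round $n$ of the low run. For $1\le k\le m$, let $E(t,k,n)$ be the event that
\[
H_t\ge k-1,\qquad z_t(n')\le\tau_{k-1}\ \ \forall n'<n,\qquad z_t(n)>\tau_k .
\]
Condition on the seed, on the levels of the other slots, and on $H_t\ge k-1$. As long as the prices in slot $t$ are at most $\tau_{k-1}$, its signals equal $1$. So the prices up to and including the first one above $\tau_{k-1}$ do not depend on $H_t$, and neither does the occurrence of $E(t,k,n)$. Therefore
\[
\Prob\big(E(t,k,n),\,H_t=m\big)=B^{k-1-m}\,\Prob\big(E(t,k,n)\big)\le\frac{\tau_k}{B\tau_m}\,\Prob\big(z_t(n)>\tau_k\big).
\]
Let $Z$ count the triples $(t,k,n)$ for which $t$ is a top slot and $E(t,k,n)$ occurs. Since $B\ge2$, we have $\sum_{k:\tau_k<z}\tau_k\le2\max\{z,0\}$ for every $z$. The algorithm is $C$-bounded, so
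\[
\E Z\le\frac2{B\tau_m}\,\E\sum_{n=1}^r\sum_t\max\{z_t(n),0\}\le\frac{120\,C(m+1)r}{B}.
\]

Suppose Event 3 occurs at the top slot $t$. Let $n_k$ be the first round with $z_t(n_k)>\tau_k$. Then $1\le n_0\le\dots\le n_m\le r$, so $n_{k-1}=n_k$ for at least $m-r+1$ values of $k$. For each of them $E(t,k,n_k)$ occurs, and hence $Z\ge\gamma m$. By Markov's inequality, Event 3 has probability at most
\[
\frac{120\,C(m+1)r}{B\gamma m}\le\frac{240\,C\ln T}{B\gamma}\le\frac1{10}.
\]

\emph{Conclusion.} With probability at least $3/4$ none of the three events occurs. In that case, by induction on the rounds, the two runs post the same prices and receive signal $1$ in every top slot. They output the same allocation, with some peak $w\in[0,1]$.

If the slopes sum to $\sigma$, this allocation has $F_{\rm lin}\le(\sigma-1)w$. In the low instance $\sigma\le1/2$, and comparison with $\ve0$ gives a linear loss of at least $w/2$. In the high instance $\sigma\ge2$, and comparison with $\ve1$ gives at least $(\sigma-1)(1-w)\ge1-w$. One of these losses is at least $1/3$. By \eqref{eq:lin}, the true loss in that instance is at least $1/3-14/200>1/4$.

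So at least one run fails with probability at least $3/4$. But each run fails with probability at most $1/3$, a contradiction.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:ration}}\label{app:ration}

Put $m=\lfloor\log_4(T/100)\rfloor$ and $\tau_k=4^k/T$ for $k=1,\dots,m$. Independently for each slot, let $\theta_t=\tau_k$ with probability $4^{-k}/m$, and let $\theta_t=0$ with the remaining probability. Draw independent uniform signs $\xi_t$. In slot $t$, users $1$ and $2$ have near-linear utilities with slopes $\theta_t(1+\xi_t/2)$ and $\theta_t(1-\xi_t/2)$, cap $1/2$, and width $\eta=1/(1400T)$.

The sum $\sigma=\sum_t\theta_t$ has mean $1$ and variance at most $\tau_m\le1/100$. Hence $\E|\sigma-1|\le1/10$. For the output $\ve x$ define
\[
Q=\frac12\sum_t\theta_t\xi_t(x^1_t-x^2_t),\qquad\text{so that }|Q|\le\sigma/4 .
\]

\emph{Few rounds make $\E Q$ small.} The intervals $I_k=(\tau_k/2,2\tau_k)$ are disjoint, and $\eta\le\tau_k/2$. If $\theta_t=\tau_k$, a price outside $I_k$ gives a signal in $\{0,1\}$ that does not depend on $\xi_t$.

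Fix the seed and the data of all slots other than $t$. Each history of signals in $\{0,1\}^2$ from slot $t$ determines the next two prices in that slot. Over $r$ rounds these prices form a set $P$ of at most $2\sum_{n=0}^{r-1}4^n\le4^r$ numbers, which does not depend on $(\theta_t,\xi_t)$. If $\theta_t=\tau_k$ and $P\cap I_k=\emptyset$, then by induction no price in $I_k$ is posted in slot $t$, and the output does not depend on $\xi_t$. Such a $k$ contributes zero to the expectation of the $t$-th term of $Q$. Each of the at most $4^r$ other values contributes at most $(4^{-k}/m)\tau_k/4=1/(4mT)$. Therefore $\E Q\le4^r/(4m)$.

\emph{Accuracy makes $\E Q$ large.} We have
\[
F_{\rm lin}(\ve x)=\sum_t\theta_tY_t-\max_tY_t+Q\le\max\{\sigma-1,0\}+Q .
\]
Giving $1/2$ to a user with the larger slope in each slot, and $0$ to the other, achieves $F_{\rm lin}=3\sigma/4-1/2$. On success the linear loss is at most $1/50$ by \eqref{eq:lin}, and so
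\[
\frac\sigma4-Q\le\frac{1-\sigma}2+\max\{\sigma-1,0\}+\frac1{50}=\frac{|\sigma-1|}2+\frac1{50}.
\]
On failure we still have $\sigma/4-Q\le\sigma/2\le|\sigma-1|/2+1/2$. Failure has probability at most $1/3$, so taking expectations gives
\[
\frac14-\frac{4^r}{4m}\le\frac1{20}+\frac1{50}+\frac16=\frac14-\frac1{75}.
\]
Hence $4^r\ge4m/75\ge m/19$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:alloc}}\label{app:alloc}

Feasibility follows from $d^i_t(u_t)\le x^i_t\le d^i_t(\ell_t)$. By \eqref{eq:kkt} and $\ve u\ge\ve\mu^*$, we have $w\le w^*$. The peak of $\ve x$ equals $w$, since a slot with $D_t(u_t)=w$ has $Y_t=w$. If $\ell_t>0$, then $\mu^*_t>0$ and $D_t(\ell_t)\ge w^*\ge w$. Thus
\begin{equation}\label{eq:full}
\ell_t>0\ \Longrightarrow\ Y_t=w .
\end{equation}

Within the user's limits, $v^i_t(y)-u_ty$ is nonincreasing for $y\ge x^i_t$, and $v^i_t(y)-\ell_ty$ is nondecreasing for $y\le x^i_t$. So every feasible $y$ satisfies
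\begin{equation}\label{eq:slope}
v^i_t(y)-v^i_t(x^i_t)\le\begin{cases}u_t(y-x^i_t),&y\ge x^i_t,\\ \ell_t(y-x^i_t),&y\le x^i_t.\end{cases}
\end{equation}
In both cases the right side is at most $\ell_t(y-x^i_t)+(u_t-\ell_t)(y-\underline x^i_t)$. Take $y=x^{i*}_t$ and sum over $i$ and $t$ to get
\[
F(\ve x^*)-F(\ve x)\le\sum_t\ell_t(Y^*_t-Y_t)+\Lambda(w^*-\underline w)-(w^*-w).
\]
By \eqref{eq:full}, $\sum_t\ell_t\le1$ and $w\le w^*$, the first sum is at most $w^*-w$. This proves the loss bound.

At the stated profile, user $i$ faces $\mathcal{RP}^i_t=\mu_t$ and $\zeta^{-i}_t=Y_t$, and her own message affects neither. By \eqref{eq:slope}, changing her demand in slot $t$ to $y$ gains at most $(u_t-\ell_t)|y-x^i_t|\le(u_t-\ell_t)W$. These gains total at most $\Lambda W$.

The other terms of \eqref{eq:tax} are nonnegative for every message, and at this profile they sum to $\sum_t\mu_t(w-Y_t)$. By \eqref{eq:full}, only slots with $\ell_t=0$ contribute, and there $\mu_t\le u_t-\ell_t$. So she can save at most a further $\Lambda W$.\hfill$\blacksquare$

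\section{Proof of Corollary~\ref{cor:curv}}\label{app:curv}

For the lower bound, use the instances of Lemma~\ref{lem:hidden} on $T'=\lfloor n/600\rfloor$ slots. Give the remaining slots the interval $\{0\}$ and the utility $-x^2/2$. Then $N/(\delta W)=600T'\le\kappa$. A radial algorithm is $1$-bounded on the first $T'$ slots, so it needs $(1-o(1))\ln T'/\ln\ln T'$ rounds.

For the upper bound, let $k=\lceil2\kappa/\varepsilon\rceil$. If $T\le k+1$, apply Theorem~\ref{thm:upper}. Otherwise probe $\ve0$, using two radial rounds, and keep the $k$ slots with the largest $D_t(0)$. Let $w_0$ be the largest $D_t(0)$ among the other slots. Each $D_t$ is Lipschitz with constant $N/\delta\le\kappa W$, and some kept slot $t$ has $\mu^*_t\le1/k$. For this slot,
\[
w_0\le D_t(0)\le D_t(\mu^*_t)+\kappa W/k\le w^*+\varepsilon W/2 .
\]

Fix the allocation in the slots not kept at $d^i_t(0)$. Making this change to $\ve x^*$ lowers no utility and raises the peak by at most $\varepsilon W/2$. The optimal welfare thus falls by at most $\varepsilon W/2$.

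What remains is an instance with the $k$ kept slots and one fixed slot of load $w_0$. It satisfies Assumption~\ref{as:box}, and its load range is at most $W$. Its radial prices are radial for the original instance, where we ignore the answers in the fixed slot. Apply Theorem~\ref{thm:upper} with accuracy $\varepsilon/2$. In both cases the number of slots used is $\min\{T,k+1\}\le2n/\varepsilon+2$, which gives the claim for fixed $\varepsilon$.\hfill$\blacksquare$

\end{document}
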